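# Optimal Oracle Bounds for Conformal Prediction Sets in Ordinal Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets for ordered labels should be contiguous, cover the true label, and be nearly as small as the sets of an oracle. Dey, Merugu and Kaveri bound the size of such sets when the true and fitted class distributions are unimodal and their CDFs differ by at most $\delta$. Their bound raises the oracle's coverage level by a slack of $4\delta$. We give a conformal procedure that keeps this slack at every input and lowers its mean to $3\delta$, up to a vanishing calibration term, without knowing $\delta$. No valid procedure with a per-input guarantee can improve either constant. Procedures that return the model's most probable classes, including the one analyzed by Dey et al., cannot lower the mean below $4\delta$.

## 1 Introduction

Disease grades, age groups and garment sizes are ordered labels. When a classifier is unsure of such a label, a short range of classes is a useful answer. Conformal prediction (CP) makes the range contain the truth with probability $1-\alpha$, but coverage alone does not control its length.

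A natural benchmark is the shortest range that an oracle would report if it knew the true class distribution. Theorem 1 of Dey et al. [4] compares this benchmark with Adaptive Prediction Sets (APS) [10]. For unimodal true and fitted distributions with CDF error at most $\delta$, and $n$ calibration points, it states that

$$|\hat S(x)|\le |S^{oracle}_{\alpha-4\delta-1/(n+1)}(x)|. \tag{1}$$

We call the amount subtracted from $\alpha$ the *slack*, and determine how much of it is necessary. Our contributions are as follows.

1. We show that a randomly placed interval can cover within $3\delta$ of the best interval of the same size, simultaneously for all unimodal distributions within $\delta$ of the model. The model's own best interval can lose $4\delta$.
2. We build a valid CP method with slack at most $4\delta+\eta$ at every input and at most $3\delta+\eta$ on average. With failure probability $n^{-2}$, we have $\eta=O(\sqrt{\log n/n})$, whatever the number of classes.
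3. We prove that the constants $4$ and $3$ are optimal, and that APS needs $4$ even on average. The gain therefore comes from the procedure and not from averaging.
4. We show that the order of $\eta$ is optimal. In particular, no valid procedure satisfies (1) with probability one, so its term $1/(n+1)$ must be corrected.

## 2 Oracle Comparison Problem

**Notation:** The classes are $\mathcal C=\{1,\dots,K\}$, with $K\ge2$, and an *interval* is a contiguous subset. A distribution on $\mathcal C$ is *unimodal* if it is non-decreasing up to some class and non-increasing afterwards. Put $\Delta(p,q)=\max_k|\sum_{j\le k}(p_j-q_j)|$. Let $Q_p(j)$ be the largest $p$-mass of an interval of $j$ classes, with $Q_p(0)=0$, and extend $Q_p$ to $[0,K]$ by linear interpolation. For all intervals $I$ and all $s$,

$$|p(I)-q(I)|\le2\Delta(p,q),\qquad |Q_p(s)-Q_q(s)|\le 2\Delta(p,q). \tag{2}$$

Let $p(x)$ be the law of $Y$ given $X=x$, and let $\hat p(x)$ be a fixed fitted model. Write $\delta(x)=\Delta(p(x),\hat p(x))$ and $\bar\delta=\mathbf E\,\delta(X)$. The hypothesis of [4] is:

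**U($\delta$):** for every $x$, both $p(x)$ and $\hat p(x)$ are unimodal and $\delta(x)\le\delta$.

A procedure maps $n$ calibration points and a test input to a non-empty interval $\hat S$, possibly at random. It is *valid* if $\mathbf P[Y\in\hat S(X)]\ge1-\alpha$ for i.i.d. data from any distribution.

The oracle set $S_a^{oracle}(x)$ is a shortest non-empty interval with $p(x)$-mass at least $1-a$. For $a<0$ it is $\mathcal C$. The *slack* of a non-empty interval $S$ is

$$\epsilon(p,S)=Q_p(|S|-1)-(1-\alpha).$$

This is exactly the quantity bounded in (1), because for every $e>\alpha-1$,

$$|S|\le|S^{oracle}_{\alpha-e}(x)|\iff \epsilon(p(x),S)<e. \tag{3}$$

We write $\epsilon=\epsilon(p(X),\hat S(X))$ for the slack at a test input. We seek a valid procedure whose slack is small both at every input and in the mean.

## 3 Related Work

**Size Guarantees in Conformal Prediction.** Asymptotic length optimality is studied in [2, 12]. Apart from [4], the closest finite-sample result is due to Gao et al. [5], who also treat unions of intervals and do not assume unimodality. Given a known bound $\delta'\gtrsim\sqrt{\log n/n}$ on the error in interval probabilities, they obtain slack $4\delta'+1/n$ plus a discretization term, with high probability. A CDF error of $\delta$ gives $\delta'=2\delta$. Ohn [9] separates coverage error from shape error and derives minimax rates under smoothness and margin conditions. Li [7] bounds expected length through the $L^1$ error of a density estimate. We assume only a bound on the CDF error and identify the constants.

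**Ordinal Conformal Prediction.** For a unimodal model, APS [10], LAC [11] and Ordinal-APS [8] return the most probable classes. Zhang et al. [15, 16] compute regions that are shortest under the fitted distribution, and Haas et al. [6] construct median-centered intervals. Our benchmark is length under the true distribution.

**Borrowed Techniques.** We select a rule on held-out data as in [14], and conformalize a nested family built around a chosen set as in [5]. Randomization is known to help in robust decision problems [3]. Our lower bounds hide the conditional law at unseen inputs, in the spirit of [1]. Theorem 1(b) is a repaired and localized form of the argument in [4]. The main new ingredients are Lemma 1 and the matching construction in Theorem 2.

## 4 Solution Approach

An interval has a size and a position. APS takes both from the model. It can then lose $2\delta$ because its own interval is overrated, and another $2\delta$ because a competing interval is underrated. We keep the APS sizes and choose the position to limit the combined loss. Full proofs are in the Appendix.

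### 4.1 Placing an Interval under Unimodality

For a distribution $q$ and a radius $d\ge0$, let $\mathcal B(q,d)$ consist of $q$ and all unimodal $p$ with $\Delta(p,q)\le d$. For $s\in[0,K]$, let $\mathcal W(s)$ be the set of laws of a random, possibly empty, interval $I$ with $|I|\in\{\lfloor s\rfloor,\lceil s\rceil\}$ and $\mathbf E|I|=s$. Define

$$v(q,s,d)=\min_{w\in\mathcal W(s)}\ \max_{p\in\mathcal B(q,d)}\big[Q_p(s)-\mathbf E_{I\sim w}\,p(I)\big]. \tag{4}$$

The bracket is convex in $p$ and affine in $w$, and $\mathcal B(q,d)$ is a finite union of polytopes. Hence (4) is a finite linear program. We use its lexicographically first minimizer. Note that $v(q,s,0)=0$.

**Lemma 1.** *Let $q$ be unimodal and $Q_q(s)>\frac12+3d$. Then $v(q,s,d)\le3d$. If also the largest entry of $q$ exceeds every other entry by more than $4d$, then $v(q,s,d)\le2d$.*

*Proof Sketch:* We toss a fair coin between the model's best interval and a second interval. For each candidate truth, the acceptable positions of the second interval form a segment. An exchange inequality shows that any two of these segments meet, so all of them have a common point. □

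### 4.2 Calibration without Knowing the Error

Fix $\beta\in(0,1)$ and $n\ge2$. Take two disjoint calibration subsets of size $m=\lfloor n/2\rfloor$, and set

$$\zeta=\sqrt{\frac{\log(3(m+1)^2/\beta)}{2m}},\qquad \tau=1-\alpha+2\zeta+\frac4m,\qquad \eta=3\zeta+\frac7m.$$

If $\tau>1$, output $\mathcal C$. Otherwise proceed as follows, with fresh randomness at each data point.

1. **Candidates.** For $0\le i<m$, let $s_i(x)$ be the least $s$ with $Q_{\hat p(x)}(s)=i/m$, and let $s_m(x)=K$. For $0\le i,k\le m$, draw $I_{ik}(x)$ from the minimizer of (4) at $(\hat p(x),s_i(x),k/m)$.
2. **Selection.** Let $\hat\kappa_{ik}$ be the average, over $(x,y)$ in the first subset, of the probability that $y\in I_{ik}(x)$. Let $\hat\kappa_i=\max_k\hat\kappa_{ik}$, attained at $k(i)$. Then $\hat\kappa_0=0$ and $\hat\kappa_m=1$. Take the first $j$ with $\hat\kappa_j\ge\tau$, and choose $\pi\in(0,1]$ with $\pi\hat\kappa_j+(1-\pi)\hat\kappa_{j-1}=\tau$. Let $J(x)$ be $I_{j,k(j)}(x)$ with probability $\pi$, and $I_{j-1,k(j-1)}(x)$ otherwise. Replace an empty $J(x)$ by one modal class of $\hat p(x)$.
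3. **Conformal step.** Score each $(x,y)$ in the second subset by $\operatorname{dist}(y,J(x))$. Let $\hat r$ be the $\lceil(m+1)(1-\alpha)\rceil$-th smallest score. Output $\hat S(x)=\{y\in\mathcal C:\operatorname{dist}(y,J(x))\le\hat r\}$.

**Theorem 1.** *(a) The set $\hat S(x)$ is a non-empty interval, and $\mathbf P[Y\in\hat S(X)]\ge1-\alpha$ for any model and any exchangeable data.*

*For i.i.d. data, the following hold together with probability at least $1-\beta$ over calibration.*

*(b) For every $x$ and every outcome of the test-time randomization,*
$$|\hat S(x)|\le|S^{oracle}_{\alpha-2\delta(x)-2\bar\delta-\eta}(x)|.$$
*In particular, under U($\delta$) the slack is below $4\delta+\eta$ at every input.*

*(c) If U($\delta$) holds and $\alpha+5\delta\le\frac12$, then*
$$\mathbf E[\epsilon\mid\text{calibration}]\le(2+\gamma)\delta+\eta\le3\delta+\eta,$$
*where $\gamma$ is the probability that the two largest entries of $\hat p(X)$ differ by at most $4\delta+4/m$.*

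*Proof Sketch:* With high probability, all candidate coverages are accurately estimated and $\hat r=0$. Comparing the selected rule with the candidate of radius zero gives (b). Comparing it with the candidate whose radius is $\delta$ rounded up, and applying Lemma 1, gives (c). □

The bound (1) is informative only when $4\delta\le\alpha$. In that range, the numerical condition in (c) holds for every $\alpha\le2/9$.

## 5 Lower Bounds

Fix $\alpha\in(0,\frac12)$. We address three questions.

- **RQ1:** Can any procedure improve the constants $4$ and $3$?
- **RQ2:** Could a better analysis of APS give the constant $3$?
- **RQ3:** Can $\eta$ be replaced by $1/(n+1)$?

### 5.1 RQ1 and RQ2: The Attainable Constants

Call a pair of reals $(c_1,c_2)$ *attainable* if, for every sufficiently small $\delta>0$ and every $K$, there is a sequence $\eta_n\to0$ with the following property. For every $n$, finite input space and unimodal model, some valid procedure satisfies

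$$\mathbf P[\epsilon>c_1\delta+\eta_n]\le\eta_n,\qquad \mathbf E\,\epsilon\le c_2\delta+\eta_n \tag{5}$$

under all distributions obeying U($\delta$). The procedure may depend on $\delta$.

**Theorem 2.** *(a) A pair $(c_1,c_2)$ is attainable if and only if $c_1\ge4$ and $c_2\ge3$.*

*(b) If the output must consist of the $|\hat S(x)|$ most probable classes under $\hat p(x)$, then every attainable pair has $c_2\ge4$.*

*Proof Sketch:* Sufficiency is Theorem 1. For $c_1$, most inputs are harder than the model predicts, while a few are easier. For $c_2$, the model is nearly uniform, and the truth has a spike near one end and a deficit near the other. Randomizing the end and the scale of the spike's location defeats every placement. □

### 5.2 RQ3: The Calibration Term

**Theorem 3.** *Let $0<g\le\min(\alpha/2,\frac12-\alpha)$. There is a two-class problem satisfying U(0) on which every valid procedure has*
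$$\mathbf P[\epsilon\ge g]\ge g^2\exp(-16ng^2/\alpha).$$

*Proof Sketch:* Validity under a nearby distribution sometimes forces the full set. A change of measure transfers this event to the true distribution. □

For $g=\sqrt{\alpha\log n/(16n)}$ and large $n$, the right side exceeds $n^{-2}$. Thus $\eta$ has the optimal order in $n$ when $\beta=n^{-2}$.

For $g=1/(n+1)$ and large $n$, Theorem 3 and (3) show that (1) fails with positive probability. This applies to APS with or without random tie-breaking. The gap in [4] is in part (b) of its proof, where the random calibration threshold is bounded using a coverage probability that averages over that threshold.

## 6 Role of the Unimodality Assumption

Coverage, contiguity and the per-input bound in Theorem 1 hold for arbitrary true and fitted distributions. Unimodality is therefore unnecessary for the constant $4$. We use it only in Lemma 1, where it limits how strongly two plausible distributions can pull an interval in opposite directions. If the assumption fails, only part (c) is lost.

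## 7 Conclusion, Broader Impact, and Limitations

Under the hypothesis of [4], the optimal slack is $4\delta$ per input and $3\delta$ on average, and one procedure attains both without knowing $\delta$. Reaching the optimum requires sometimes leaving out a class that the model ranks above an included one.

**Limitations:** The procedure is randomized, which may be undesirable in clinical use, and we have not evaluated it empirically. The constant $3$ concerns the mean slack. We do not claim that $\mathbf E|\hat S(X)|\le\mathbf E|S^{oracle}_{\alpha-3\delta-\eta}(X)|$. The lower bounds in Theorem 2 let $\delta\to0$ with a growing number of classes, so better constants may be possible for small $K$.

# APPENDIX

## A Theoretical Analysis

### A.1 Proof of Lemma 1

We may assume $d>0$.

**Step 1: Continuous windows.** Identify $p$ with the measure $P$ whose density $f$ equals $p_k$ on the cell $(k-1,k]$. Write $\hat P,\hat f$ for the measure and density of $q$. The CDFs are linear on cells, so for $p\in\mathcal B(q,d)$ they differ by at most $d$ everywhere.

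For $0\le t\le K-s$, let $W(t)=(t,t+s]$. If $V$ is uniform on $[0,1)$, then $I=\{k:k-V\in W(t)\}$ has its law in $\mathcal W(s)$, and $\mathbf E\,p(I)=P(W(t))$ for every $p$. It therefore suffices to find a suitable random window.

For unimodal $p$, construct a window $W(t_p)$ by starting at a modal cell and repeatedly adding the more probable adjacent cell. Take only the adjacent part of the last cell needed to reach length $s$. If $s<1$, take an initial part of the modal cell. The cells are visited in non-increasing order of probability, so:

- $P(W(t_p))=Q_p(s)$;
- for some $\lambda_p$, we have $f\ge\lambda_p$ on $W(t_p)$ and $f\le\lambda_p$ outside it;
- $f$ is non-decreasing to the left of this window and non-increasing to its right.

Put $\hat t=t_q$ and $R_p(t)=P(W(t_p))-P(W(t))$. By (2) and the CDF bound, $R_p(\hat t)\le4d$ for every $p\in\mathcal B(q,d)$.

**Step 2: Reduction to two distributions.** Let $y_0$ be a median of $\hat P$. For $p\in\mathcal B(q,d)$, the $\hat P$-mass on either side of $W(t_p)$ is at most

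$$1-Q_p(s)+d\le1-Q_q(s)+3d<\tfrac12.$$

Hence $t_p<y_0<t_p+s$. All the $t_p$ lie in $Z=[0,K-s]\cap[y_0-s,y_0]$, and any two differ by less than $s$.

The function $R_p$ is continuous and piecewise linear, with derivative $f(t)-f(t+s)$. For $t\in Z$ with $t>t_p$, the point $t$ is inside $W(t_p)$ and $t+s$ is outside. For $t<t_p$ the reverse holds. Thus, on $Z$, $R_p$ is non-increasing before $t_p$ and non-decreasing afterwards. It follows that

$$Z_p=\{z\in Z:R_p(z)+R_p(\hat t)\le6d\}$$

is a compact segment containing $t_p$.

If these segments meet pairwise, they have a common point $z$. A fair coin between $W(\hat t)$ and $W(z)$ then gives $v\le3d$.

Suppose instead that two of them are disjoint. Index their distributions by $1$ and $2$ from left to right, and choose $z$ strictly between the segments. Then $t_1<z<t_2$. By reflection, we may assume $\hat t\le z$.

Subtract $\lambda_q$ from the three densities and divide them by $2d$. The subtraction preserves unimodality and leaves each $R_i$ unchanged. Rescale the axis, preserving masses, so that $t_2-\min(t_1,\hat t)=1$. We keep the same symbols for the resulting signed measures. Now:

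- $|P_i(J)-\hat P(J)|\le1$ for every segment $J$;
- $\hat f\ge0$ on $W(\hat t)$ and $\hat f\le0$ outside it;
- $T_i:=R_i(z)+R_i(\hat t)>3$ for $i=1,2$.

We derive a contradiction in two cases. A prime denotes translation by the window length $s$, and juxtaposition denotes union. The segments $A,B,C$ have lengths $a,b,c$, with $a+b+c=1$.

**Case 1: $t_1\le\hat t$.** Let $A=(t_1,\hat t]$, $C=(\hat t,z]$ and $B=(z,t_2]$. The segments $C,B,A'$ lie inside $W(\hat t)$, and $A,C',B'$ lie outside. Therefore

$$u=-\hat P(A),\qquad \xi=\hat P(CB),\qquad \psi=-\hat P(C'B')$$

are non-negative. Put $\omega=2b+c>0$, so that $2a+c=2-\omega$.

Since $f_1$ is non-increasing on $A'C'B'$ and $f_2$ is non-decreasing on $ACB$,

$$P_1(A')+P_1(A'C')\ge(2-\omega)P_1(A'C'B')\ge-(2-\omega)(1+\psi),$$
$$P_2(B)+P_2(CB)\ge\omega P_2(ACB)\ge\omega(\xi-u-1).$$

Consequently,

$$T_1=P_1(A)+P_1(AC)-P_1(A')-P_1(A'C')\le2-2u+\xi+(2-\omega)(1+\psi),$$
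$$T_2=P_2(B')+P_2(C'B')-P_2(B)-P_2(CB)\le2-\psi+\omega(1+u-\xi).$$

These bounds give the contradiction

$$\omega(T_1-3)+(T_2-3)\le-(1-\omega)^2(1+\psi)-\omega u\le0.$$

**Case 2: $\hat t<t_1$.** Let $C=(\hat t,t_1]$, $A=(t_1,z]$, $B=(z,t_2]$ and $D=(t_2,\hat t+s]$. The segments $C,A,B,D,C',A',B'$ are consecutive and have positive length, and $W(\hat t)=CABD$. Put

$$\xi=\hat P(CAB)\ge0,\qquad \psi=-\hat P(C'A'B')\ge0,$$
$$H=P_1(A)+P_1(C'),\qquad N=-P_2(CAB).$$

The error bound and the signs of $\hat f$ give

$$P_1(A),\,P_1(AB)\le1+\xi,\qquad N\le1-\xi,\qquad -P_1(C),\,P_1(C'),\,P_2(B')\le1, \tag{6}$$

and also $P_2(C'A'B')\le1-\psi$.

Since $f_1$ is non-increasing on $A'B'$, we have $-P_1(A')\le\frac a{a+b}(1+\psi)\le(1-b)(1+\psi)$. Since $f_2$ is non-decreasing on $CAB$, we have $-P_2(B)\le bN$. Hence

$$T_1=H-P_1(C)-P_1(A')\le H+1+(1-b)(1+\psi),$$
$$T_2=P_2(B')+P_2(C'A'B')-P_2(B)+N\le P_2(B')+1-\psi+(1+b)N.$$

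Adding these and using $N\le1$ yields $T_1+T_2\le3+H+N+P_2(B')$. To obtain a contradiction, it remains to prove

$$H+N+P_2(B')\le3. \tag{7}$$

Let $\nu$ be the smaller of the averages of $f_1$ over $A$ and over $C'$. Unimodality gives $f_1\ge\nu$ on $BD$. One of the two terms of $H$ equals $a\nu$ or $c\nu$. By (6), the other term plus $N$ is at most $2$. Thus

$$H+N\le2+(1-b)\max(\nu,0). \tag{8}$$

If $\nu\le0$, then (6) and (8) prove (7). If $\nu>0$, there are three possibilities.

- *The average of $f_2$ over $B'$ is at most $\nu$.* Then $P_2(B')\le P_1(B)$. The left side of (7) is at most $P_1(AB)+N+P_1(C')\le3$.
- *The average of $f_2$ over $D$ is at most $\nu$.* Then $P_2(D)\le P_1(D)$ and $P_1(B)\ge0$, so
$$H+N\le P_1(ABDC')-P_2(CABD)\le2+\hat P(C')-\hat P(C)\le2.$$
Adding $P_2(B')\le1$ gives (7).
- *Both averages exceed $\nu$.* Unimodality gives $f_2\ge\nu$ on $C'A'$. Hence $P_2(B')\le1-(1-b)\nu$, and adding (8) gives (7).

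Both cases are impossible, so $v\le3d$.

**Step 3: A separated mode.** Suppose that $q_{k_0}$ exceeds every other entry by more than $4d$. By (2), every $p\in\mathcal B(q,d)$ has the unique mode $k_0$. If $s\le1$, all the $t_p$ coincide and $v=0$.

Otherwise, in the original units, all the $t_p$ lie in $Z'=[0,K-s]\cap[k_0-s,k_0-1]$. On $Z'$ the derivative $f(t)-f(t+s)$ is non-decreasing, so $R_p$ is convex. Suppose that two of the segments $\{z\in Z':R_p(z)\le2d\}$ are disjoint. Choose $z=t_1+a(t_2-t_1)$ between them, where $0<a<1$. Convexity gives

$$R_1(t_2)+R_2(t_1)>\frac{2d}{a}+\frac{2d}{1-a}\ge8d.$$

But the left side equals $(P_1-P_2)(W(t_1))-(P_1-P_2)(W(t_2))$, which is at most $8d$. The segments therefore have a common point, and $v\le2d$. □

### A.2 Proof of Theorem 1

If $\tau>1$, then $\eta>\alpha\ge\epsilon$ and all claims are immediate. Assume $\tau\le1$.

**Part (a):** Enlarging a non-empty interval by a fixed distance gives a non-empty interval. Conditional on the first calibration subset, the $m$ scores and the test score are exchangeable. The usual rank argument [13] shows that the test score is at most $\hat r$ with probability at least $\lceil(m+1)(1-\alpha)\rceil/(m+1)\ge1-\alpha$.

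**The calibration event:** Let $\kappa_{ik}=\mathbf P[Y\in I_{ik}(X)]$. By Hoeffding's inequality,

$$|\hat\kappa_{ik}-\kappa_{ik}|\le\zeta\quad\text{for all }i,k, \tag{9}$$

except with probability $2(m+1)^2e^{-2m\zeta^2}$. When (9) holds, $J$ has coverage at least $\tau-\zeta$. Then, except with conditional probability $e^{-2m\zeta^2}$, at least $m(\tau-2\zeta)=m(1-\alpha)+4$ scores in the second subset vanish, and so $\hat r=0$.

The two failure probabilities sum to at most $\beta$. From now on, assume (9) and $\hat S=J$. If $J(x)$ comes from level $i\in\{j-1,j\}$, then $|J(x)|-1\le s_i(x)$, even after an empty set is replaced. Thus

$$\epsilon(p(x),\hat S(x))\le Q_{p(x)}(s_i(x))-(1-\alpha). \tag{10}$$

**Part (b):** Since $v(q,s,0)=0$, the interval $I_{i0}(x)$ has expected fitted mass $i/m$. By (2), $\kappa_{i0}\ge i/m-2\bar\delta$. Therefore

$$\frac{j-1}m-2\bar\delta-\zeta\le\hat\kappa_{j-1}<\tau.$$

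For $i\le j$, this gives

$$Q_{p(x)}(s_i(x))\le \frac jm+2\delta(x)<1-\alpha+2\delta(x)+2\bar\delta+\eta.$$

Now apply (10) and (3).

**Part (c):** Let $k^*=\lceil m\delta\rceil$ and $d=k^*/m$. Then $\delta\le d<\delta+1/m$, and $p(x)\in\mathcal B(\hat p(x),d)$ for all $x$.

By (2), $\kappa_{jk}\le j/m+2\delta$ for all $k$. Since $\hat\kappa_j\ge\tau$,

$$\frac{j-1}m\ge\tau-\zeta-2\delta-\frac1m>1-\alpha-2\delta+\frac3m>\frac12+3d.$$

So Lemma 1 applies at both levels $i\in\{j-1,j\}$ and at every $x$. Its bound $2d$ applies outside a set of inputs of probability at most $\gamma$. Averaging over $X$ gives

$$\mathbf E_X\,Q_{p(X)}(s_i(X))\le\kappa_{ik^*}+(2+\gamma)d\le\hat\kappa_i+\zeta+(2+\gamma)\delta+\frac3m.$$

Average the two levels with their selection probabilities. The right side becomes

$$\tau+\zeta+(2+\gamma)\delta+\frac3m=1-\alpha+(2+\gamma)\delta+\eta,$$

and (10) completes the proof. □

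### A.3 Proof of Theorem 2

Theorem 1 with $\beta=1/n$, together with $\epsilon\le1$, gives (5) for $(4,3)$ with $\eta_n=\eta+1/n$. This proves sufficiency. For necessity, let $(c_1,c_2)$ be attainable. We may assume $c_1\ge0$.

**Step 1: Hiding the true distribution.** Fix a unimodal $q$ and a finitely supported prior on unimodal distributions within $\delta$ of $q$. Let $X$ be uniform on $n^2$ points, let $\hat p\equiv q$, and draw the $p(x)$ independently from the prior. Validity and (5) hold for each draw, and hence after averaging over draws.

With probability at least $1-1/n$, the test input is absent from the calibration data. Conditional on this event, $p(X)$ follows the prior and is independent of $\hat S(X)$. There are finitely many intervals, so the conditional law of $\hat S(X)$ converges along a subsequence as $n\to\infty$. In the limit we obtain a random interval $S$, independent of a draw $p$ from the prior, such that

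$$\mathbf E\,p(S)\ge1-\alpha,\qquad \epsilon(p,S)\le c_1\delta\ \text{ a.s.},\qquad \mathbf E\,\epsilon(p,S)\le c_2\delta. \tag{11}$$

In the constructions below, $M\ge\delta^{-2}$ is a power of two. The $K=3M$ classes are the cells $[k/M,(k+1)/M)$ that partition $[-1,2)$, and a measure on $[-1,2)$ stands for its vector of cell masses. Put $\ell=|S|/M$. Constants in $O(\cdot)$ depend only on $\alpha$ and $c_1$.

**Step 2: $c_1\ge4$.** Let $q$ have density $\frac12$ on $[0,1)$ and an atom of mass $\frac12$ at $\frac12$. Define two perturbations.

- $p^-$ moves mass $\delta$ from the atom to each of $[-1,0)$ and $[1,2)$, spread uniformly.
- $p^+$ moves all the mass of $[0,2\delta)\cup[1-2\delta,1)$ to the atom.

For small $\delta$, both are unimodal and within $\delta$ of $q$. Give $p^+$ prior probability $\delta$, and $p^-$ the rest. The prior mean of $p(S)$ is at most $\frac12-2\delta+4\delta^2+\ell/2$. By (11), with positive probability,

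$$\ell/2\ge\tfrac12-\alpha+2\delta-4\delta^2.$$

By independence, this occurs together with $p=p^+$ with positive probability. For $|S|\ge2$, an interval around the atom shows that

$$Q_{p^+}(|S|-1)\ge\min\big(\tfrac12+2\delta+\ell/2,\,1\big)-1/M.$$

Hence $c_1\delta\ge\min(4\delta-4\delta^2,\alpha)-\delta^2$. Letting $\delta\to0$ gives $c_1\ge4$.

**Step 3: A nearly uniform model.** Fix an integer $r\ge4$ with $2^{-r}<\alpha/2$. Take $\delta$ small in terms of $r,\alpha,c_1$, and put $\theta=\delta-\delta^2$. Let $q$ have density $1+\delta^2(1-2y)$ on $[0,1)$ and zero elsewhere.

For $h\in\{2^{-r-1},2^{-r-2},\dots,2^{-2r}\}$, let $p^h$ have an atom of mass $2\theta$ at $h$ and density

$$\begin{cases}\theta&\text{on }[-1,0)\cup[1,2),\\ 1-2\theta/h&\text{on }[0,h),\\ 1&\text{on }[h,1-\alpha),\\ 1-2\theta/\alpha&\text{on }[1-\alpha,1).\end{cases}$$

Each $h$ is a cell boundary, and $p^h$ is a unimodal probability distribution. For $y\in[0,1]$,

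$$p^h([-1,y))=y+\theta-\frac{2\theta}\alpha(y-1+\alpha)_+-2\theta\,\frac yh\,\mathbf 1\{y\le h\}. \tag{12}$$

Let $\tilde p^h$ be $p^h$ with the order of the classes reversed. Both are within $\theta$ of the uniform law on $[0,1)$, which is within $\delta^2$ of $q$. So all of these distributions are within $\delta$ of $q$.

Take any prior on them. Since $Q_p(j)\ge\min(j/M,1)-2\theta$, the middle condition of (11) forces

$$\ell\le\ell_0:=1-\alpha+(c_1+3)\delta\quad\text{a.s.}$$

For small $\delta$, we have $\ell_0<1-h-1/M$ for every $h$. The interval $[h,h+\ell-1/M)$ for $p^h$, or its mirror image for $\tilde p^h$, gives

$$Q_p(|S|-1)\ge\ell-\frac1M+2\theta\,\mathbf 1\{\ell\ge\tfrac12\}-\frac{2\theta}{\alpha}\big(h+(c_1+3)\delta\big).$$

Suppose that $\mathbf E\ell\ge1-\alpha$. Markov's inequality for $\ell_0-\ell$, followed by the last condition of (11), then gives

$$\mathbf P[\ell<\tfrac12]=O(\delta),\qquad c_2\delta\ge\mathbf E\ell-(1-\alpha)+2\theta-O(\delta^2+2^{-r}\delta). \tag{13}$$

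**Step 4: $c_2\ge3$.** Use the uniform prior on all $2r$ distributions. The values of $h$ are geometric, so $\sum_h(y/h)\mathbf 1\{y\le h\}\le2$. The average over $h$ of the last term of (12) therefore lies in $[-4\theta/r,0]$. Dropping this term changes the average mass of any interval by at most $4\theta/r$. The same holds for the mirror images.

With these terms dropped, the prior mean has density $1$ on $[\alpha,1-\alpha)$ and density at most $\lambda=1-\theta/\alpha$ elsewhere. By (11),

$$1-\alpha\le\lambda\,\mathbf E\ell+(1-2\alpha)\frac\theta\alpha+\frac{4\theta}r.$$

Equivalently, $\lambda(\mathbf E\ell-1+\alpha)\ge\theta(1-4/r)$. Since $0<\lambda<1$ and $r\ge4$, we get $\mathbf E\ell\ge1-\alpha+\theta(1-4/r)$. Substitute this in (13), divide by $\delta$, and let $\delta\to0$ and then $r\to\infty$. This gives $c_2\ge3$ and proves (a).

**Step 5: Most probable classes.** Concentrate the prior on a single $\tilde p^h$. The model is strictly decreasing on $[0,1)$ and $\ell\le\ell_0<1$, so the restriction in (b) forces $S=[0,\ell)$. This interval misses the atom, and it contains $[0,\alpha)$ when $\ell\ge\frac12$. Hence

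$$\tilde p^h(S)\le\ell-2\theta\,\mathbf 1\{\ell\ge\tfrac12\}.$$

The coverage condition in (11) first gives $\mathbf E\ell\ge1-\alpha$, so (13) applies. It then gives $\mathbf E\ell\ge1-\alpha+2\theta-O(\delta^2)$. Substituting in (13) and taking the same limits gives $c_2\ge4$. □

### A.4 Proof of Theorem 3

Use a single input and $p=\hat p=(1-\alpha+g,\alpha-g)$. The full set has slack $g$. Keep the model fixed and consider the alternative truth $p'=(1-\alpha-g,\alpha+g)$. Let $\rho$ and $\rho'$ be the probabilities that the procedure returns the full set under $p$ and $p'$, respectively.

A single class has $p'$-mass at most $1-\alpha-g$, so validity under $p'$ gives $\rho'\ge g$. Also,

$$\chi^2(p'\,\|\,p)=\frac{4g^2}{p_1p_2}\le\frac{16g^2}\alpha.$$

Apply the Cauchy–Schwarz inequality to the likelihood ratio of the calibration sample:

$$g^2\le\rho'^{\,2}\le\rho\,\big(1+\chi^2(p'\,\|\,p)\big)^n\le\rho\,e^{16ng^2/\alpha}.$$

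Since $\mathbf P[\epsilon\ge g]\ge\rho$, the claim follows. □
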